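# Sharp convergence conditions for a smoothed lower order exact penalty method in inequality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lian and Niu smoothed the exact penalty function of order $k$ and proved convergence of the resulting method when the penalty parameter $q$ and the smoothing parameter $\epsilon$ satisfy $q\epsilon^{2k-1}\to0$. For feasible problems with $C^1$ data and a coercive objective, and for every $k\in(0,1)$, we find necessary and sufficient conditions on $q\to\infty$ and $\epsilon\to0$ for convergence on several classes of problems. When the subproblems are solved globally, their condition is the exact one for the class of all problems. It is replaced by $q\epsilon^{k^2}\to0$ under a counting condition on the constraints, and by $q\epsilon^{\max\{2k^2,3k-1\}}\to0$ for $C^{1,1}$ constraints that are convex, or merely invex at an optimal solution. For convex programs with $C^{1,1}$ constraints, approximate stationary points may replace global minimizers, and the exact condition for all limit points to be optimal is then $q\epsilon^{\max\{2k-1/2,3k-1\}}\to0$. For convex analytic constraints no link between the parameters is needed. Neither Slater's condition nor the existence of multipliers is assumed.

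**MSC:** 90C30; 90C25

**Keywords:** Lower order penalty function; Smoothing method; Global convergence; Degenerate constraints; Invexity

## 1 Introduction

This paper concerns the problem

$$\begin{aligned}&\min f_0(x)\\&\quad\text{s.t. } f_i(x)\le0,\quad i\in I=\{1,\dots,m\},\end{aligned}\tag{P}$$

in which $f_0,\dots,f_m:R^n\to R$ are continuously differentiable. Its feasible set is written $X_0$, and $t^+=\max\{t,0\}$.

Problem (P) can be reduced to unconstrained minimization by means of the function

$$\varphi_{q,k}(x)=f_0(x)+q\sum_{i=1}^m\bigl(f_i(x)^+\bigr)^k.\tag{1.1}$$

For $k=1$ this is the $l_1$ exact penalty function of Zangwill [1]. For $k\in(0,1)$ it is the lower order penalty function, whose exactness was studied by Wu *et al.* [2]. It is not differentiable, and smooth approximations were constructed in [2–6]. A general theory of exactness for penalty functions with an extra parameter is given in [7].

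The closest earlier result is Theorem 3.1 of Lian and Niu [6]. They smooth (1.1) by the function (2.2) below and minimize it globally, with penalty parameters $q_j=q_0b^j$ and smoothing parameters $\epsilon_j=\epsilon_0a^j$, where $0<a<1<b$. They assume $C^2$ data, a coercive objective, finitely many optimal solutions, bounded penalized values, $k\in[\frac12,1)$, and

$$a^{2k-1}b<1.\tag{1.2}$$

They conclude that the iterates are bounded and that their limit points solve (P). Condition (1.2) cannot be met when $k\le\frac12$. Moreover, the theorem does not cover the stationary points that a local solver returns, and the subproblems are in general nonconvex even if (P) is convex.

A condition such as (1.2) arises when the smoothed penalty term is not constant on the feasible set. It makes the whole penalty at feasible points tend to zero. Related results either link the parameters in a similar way or use a constraint qualification. Auslender *et al.* [8] treat convex penalties under Slater's condition. Liu *et al.* [9] allow stationary points of the subproblems under a generalized Mangasarian–Fromovitz condition. Nedić and Tatarenko [10] study the minimizers of a Huber penalty for linear constraints when the product of the two parameters is bounded.

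We determine exactly how the parameters of the method in [6] must be linked, for all $k\in(0,1)$ and for arbitrary sequences $q_j\to\infty$, $\epsilon_j\to0$. The problems are assumed feasible, with a coercive objective. Condition (1.2) cannot be weakened on the class of all such problems, but it is far from necessary on large subclasses. For geometric sequences, the exact conditions include the following:

- $a^{k^2}b<1$ under a counting condition, which admits complementarity constraints;
- $a^{\max\{2k^2,3k-1\}}b<1$ for $C^{1,1}$ constraints that are convex, or invex at an optimal solution;
- $a^{\max\{2k-1/2,3k-1\}}b<1$ for optimality of limit points when only approximate stationary points are computed, for convex programs with $C^{1,1}$ constraints.

We also find the exact conditions for convex constraints whose gradients are only continuous or Hölder continuous. For convex analytic constraints no condition is needed.

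The proofs compare an iterate with a point near the solution that nearly reproduces the constraint values of the iterate, so that the leading parts of the two penalties cancel. The tools are classical: Farkas' lemma, Hoffman's bound [11], Hanson's invexity [12], and the theory of convex analytic inequalities [13, 14]. We have not found the resulting thresholds in the literature.

Section 2 derives the error estimates. Section 3 states the algorithm and the convergence theorems, and proves sufficiency. Section 4 contains the examples that prove necessity, and Sect. 5 concludes.

## 2 Error estimates for the smoothing penalty function

The following assumption is in force throughout.

**Assumption 2.1** The functions $f_0,\dots,f_m$ are $C^1$, the set $X_0$ is nonempty, and $f_0(x)\to+\infty$ as $\|x\|\to\infty$.

Thus (P) has an optimal solution, and we write $f^*$ for the optimal value. For $s\in(1,2]$, a function $f$ is of class $C^{1,s-1}$ if for each bounded set there is $L$ such that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^{s-1}$ for all $x,y$ in the set with $\|x-y\|\le1$. It is *uniformly* $C^{1,s-1}$ if $L$ does not depend on the set. Every $C^2$ function is $C^{1,1}$.

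Fix $k\in(0,1)$. For $\epsilon\in(0,1]$ and $q>0$, the smoothing of [6] is

$$p_{k,\epsilon}(t)=\begin{cases}0,&t\le-\epsilon^k,\\ \frac k2\epsilon^{-1}(t+\epsilon^k)^2,&-\epsilon^k<t<0,\\ (t+\epsilon)^k+\frac k2\epsilon^{2k-1}-\epsilon^k,&t\ge0,\end{cases}\tag{2.1}$$

$$\varphi_{q,k,\epsilon}(x)=f_0(x)+q\sum_{i=1}^mp_{k,\epsilon}\bigl(f_i(x)\bigr).\tag{2.2}$$

Both functions are $C^1$. We abbreviate them to $p$ and $\varphi$, and put

$$\delta=\epsilon^k,\qquad\eta=\tfrac k2\epsilon^{2k-1},\qquad g(t)=(t^++\epsilon)^k-\epsilon^k,\qquad v(x)=\max_{i\in I}f_i(x)^+.$$

Note that $\epsilon\le\delta$, and that $\delta^k/\eta=\frac2k\epsilon^{(1-k)^2}\to0$ as $\epsilon\to0$. For $s\in[1,2]$ define

$$\gamma_s=\max\{sk^2,\ (s+1)k-1\},\qquad\sigma_s=\max\{2k-1/s,\ (s+1)k-1\}.\tag{2.3}$$

Each maximum equals its first entry if $sk\le1$ and its second entry if $sk\ge1$.

**Definition 1** Let $\tau\ge0$. A point $x$ is a *$\tau$-minimizer* if $\varphi(x)\le\inf\varphi+\tau$. It is *$\tau$-stationary* if $\|\nabla\varphi(x)\|\le\tau$.

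Such points exist, because $\varphi\ge f_0$ is coercive. In this section, constants $C$ and the meaning of "small $\epsilon$" may depend on the data, on $k$, and on a reference point $z\in X_0$. They do not depend on $q$, $\tau$, or $x$.

**Lemma 2.1** *The function $p$ satisfies $0\le p'\le k\epsilon^{k-1}$, and $p=\eta+g$ on $[0,\infty)$. For $t,t'\ge0$:*

(1) $t^k-\delta\le g(t)\le\min\{t^k,\epsilon^{k-1}t\}$;

(2) $p(t+t')-p(t)\le g(t')$;

(3) $p(t)-p(t/2)\ge\frac12tp'(t)\ge\frac k4\min\{t^k,\epsilon^{k-1}t\}$, *and the minimum equals $t^k$ if $t\ge\epsilon$.*

*Proof* The first assertions are read off from (2.1). On $[0,\infty)$ the function $g$ is concave, with $g(0)=0$ and right derivative $k\epsilon^{k-1}$ at $0$. Together with $t^k\le(t+\epsilon)^k\le t^k+\epsilon^k$, this gives (1), (2), and the first inequality of (3). The second follows from $p'(t)\ge k(2\max\{t,\epsilon\})^{k-1}$. □

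For $x\in R^n$ let $N(x)$ be the number of indices $i\in I$ with $f_i(x)<0$. For $z\in X_0$ let $A(z)=\{i\in I:f_i(z)=0\}$ and

$$\nu(z)=\max_{d\in R^n}\#\{i\in I: f_i(z)<0\ \text{ or }\ \nabla f_i(z)^Td<0\}.$$

**Definition 2** Let $z\in X_0$.

(1) The *counting condition* holds at $z$ if $N(x)\le\nu(z)$ for all $x\in R^n$.

(2) The constraints are *invex at $z$* if for each $x\in R^n$ there is $d\in R^n$ with $\nabla f_i(z)^Td\le f_i(x)$ for all $i\in A(z)$.

The second notion is that of [12], applied to the active constraints. It implies the first, since then $f_i(x)<0$ and $i\in A(z)$ give $\nabla f_i(z)^Td<0$.

Convex constraints are invex at every feasible point: take $d=x-z$. Invexity also holds if equations $h_l=0$ are written as pairs $\pm h_l\le0$ and the original system of equations and inequalities satisfies the Mangasarian–Fromovitz condition at $z$. To see this, solve $\nabla h_l(z)^Td=h_l(x)$ and add a large multiple of the Mangasarian–Fromovitz direction.

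The counting condition admits complementarity constraints $-G_l\le0$, $-H_l\le0$, $G_lH_l\le0$. At most two members of each triple can be negative. Hence the condition holds at $z$ if the gradients of the vanishing $G_l$, the vanishing $H_l$, and the active constraints outside the triples are linearly independent.

**Theorem 2.1** *Let $z\in X_0$. For small $\epsilon$, every $\tau$-minimizer $x$ satisfies*

$$f_0(x)+q\eta\bigl(\nu(z)-N(x)\bigr)+q\,v(x)^k\le f_0(z)+C\bigl(\epsilon^k+q\epsilon^{k^2}\bigr)+\tau.\tag{2.4}$$

*Proof* Take $d$ attaining $\nu(z)$, scaled so that each negative number $\nabla f_i(z)^Td$ is at most $-2$. Let $y=z+\delta d$. For small $\epsilon$, at least $\nu(z)$ constraints satisfy $f_i(y)\le-\delta$, and all satisfy $f_i(y)\le C\delta$. By Lemma 2.1,

$$\varphi(y)\le f_0(z)+C\delta+q\eta\bigl(m-\nu(z)\bigr)+Cq\delta^k$$

and

$$\varphi(x)\ge f_0(x)+q\eta\bigl(m-N(x)\bigr)+q\bigl(v(x)^k-\delta\bigr).$$

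Now use $\varphi(x)\le\varphi(y)+\tau$ and $\delta\le\delta^k=\epsilon^{k^2}$. □

To reduce the error further we let $y$ depend on $x$. We need the following known facts, namely Farkas' lemma, finite generation of polyhedral cones [15], and Hoffman's bound [11].

**Lemma 2.2** *Let $u_i\in R^n$, $i\in A$, be a finite family, and let $\Lambda=\{\mu\in R^A_+:\sum_i\mu_iu_i=0\}$. The cone $\Lambda$ is finitely generated. The system $u_i^Tw\le\beta_i$, $i\in A$, is solvable if and only if $\mu^T\beta\ge0$ for all $\mu\in\Lambda$. There is $H\ge1$, independent of $\beta$, such that every solvable system has a solution with $\|w\|\le H\max_i(-\beta_i)^+$.*

Given $z\in X_0$, we apply the lemma with $A=A(z)$ and $u_i=\nabla f_i(z)$, taking $w=0$ if $A$ is empty. We put $R=2H$ and

$$\omega(t)=\max_{i\in I}\ \max_{\|w\|\le t}\bigl|f_i(z+w)-f_i(z)-\nabla f_i(z)^Tw\bigr|.$$

Then $\omega(t)=o(t)$ as $t\to0$, and $\omega(t)=O(t^s)$ for $C^{1,s-1}$ constraints. The next two lemmas give points $y$ near $z$ such that, for a small $e\ge0$ and all $i\in I$,

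$$f_i(y)\le\begin{cases}\max\{f_i(x),-\delta\},&\text{if }f_i(x)<0,\\ f_i(x)+e,&\text{if }f_i(x)\ge0.\end{cases}\tag{2.5}$$

**Lemma 2.3** *Let the constraints be invex at $z\in X_0$. For small $\epsilon$ and every $x\in R^n$, there is $y$ with $\|y-z\|\le R\delta$ that satisfies (2.5) with $e=C\omega(R\delta)$.*

*Proof* Put $\beta_i=\max\{f_i(x),-\delta\}$ for $i\in A$. By invexity the system $u_i^Tw\le\beta_i$ is solvable, so it has a solution with $\|w\|\le H\delta$.

For each $S\subset A$ for which it is possible, fix in advance a vector $d_S$ with $u_i^Td_S\le-1$ for all $i\in S$. There are finitely many of these vectors. The set $S=\{i\in A:f_i(x)<0\}$ has one, because $u_i^Tw<0$ for $i\in S$. Let

$$y=z+w+\omega(R\delta)d_S.$$

Since $\omega(R\delta)=o(\delta)$, we have $\|y-z\|\le R\delta$ for small $\epsilon$. Therefore

$$f_i(y)\le\beta_i+\omega(R\delta)\bigl(u_i^Td_S+1\bigr),\quad i\in A,$$

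which gives (2.5) for $i\in A$. For $i\notin A$ we have $f_i(y)\le-\delta$ when $\epsilon$ is small. □

The following lemma is a form of the known lower semicontinuity of the solution sets of convex analytic inequalities; see [14], and [13] for the underlying idea. We prove the version that we need.

**Lemma 2.4** *Let $f_1,\dots,f_m$ be convex and real analytic on $R^n$. Let $z\in X_0$ and $r>0$. For all $\epsilon$ below a positive bound depending on $r$, and every $x\in R^n$, there is $y$ with $\|y-z\|\le r$ that satisfies (2.5) with $e=0$.*

*Proof* Otherwise there are $\epsilon_j\to0$ and points $x^j$ for which no such $y$ exists. After passing to a subsequence, there are $J\subset I$ and $c>0$ such that $f_i(x^j)^+\to0$ for $i\in J$, and $f_i(x^j)\ge c$ for $i\in I\setminus J$.

The convex set $X_J=\{x:f_i(x)\le0,\ i\in J\}$ contains $z$. Choose $\bar z$ in its relative interior with $\|\bar z-z\|<r$ and $f_i(\bar z)<c$ for $i\in I\setminus J$. Write the affine hull of $X_J$ as $\bar z+V$, and let $E=\{i\in J:f_i(\bar z)=0\}$.

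For $i\in E$, the convex function $f_i$ attains its maximum over $X_J$ at a relative interior point. It therefore vanishes on $X_J$, and by analyticity on $\bar z+V$. A finite convex function that is constant on one line is constant on each parallel line [15, Corollary 8.6.1]. So $f_i$ is invariant under translations by $V$. If $y^j$ is the orthogonal projection of $x^j$ onto $\bar z+V^\perp$, it follows that

$$f_i(y^j)=f_i(x^j),\quad i\in E.$$

Let $\phi=\sum_{i\in E}f_i^+$. Every zero of $\phi$ near $\bar z$ lies in $X_J$, so $\bar z$ is an isolated zero of $\phi$ on $\bar z+V^\perp$. By convexity, $\phi$ is bounded away from zero on this affine space outside any neighborhood of $\bar z$. Since $\phi(y^j)\to0$, we get $y^j\to\bar z$.

For large $j$ we therefore have $\|y^j-z\|\le r$, and $f_i(y^j)\le-\epsilon_j^k$ for $i\in J\setminus E$, and $f_i(y^j)<c\le f_i(x^j)$ for $i\in I\setminus J$. This contradicts the choice of $x^j$. □

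**Theorem 2.2** *Let the constraints be invex at $z\in X_0$. There are nonnegative functions $\kappa=\kappa(\epsilon)$ and $\rho=\rho(\epsilon)$ such that, for small $\epsilon$, every $\tau$-minimizer $x$ satisfies*

$$f_0(x)+\tfrac k4q\bigl[(v(x)-\kappa)^+\bigr]^k\le f_0(z)+\kappa+q\rho+\tau.\tag{2.6}$$

*They can be chosen as follows:*

(1) *$\kappa=O(\epsilon^k)$ and $\rho=o(\epsilon^{k^2})$;*

(2) *$\kappa=O(\epsilon^k)$ and $\rho=O(\epsilon^{\gamma_s})$, if the constraints are $C^{1,s-1}$;*

(3) *$\kappa=o(1)$ and $\rho=0$, if the constraints are convex and analytic.*

*Proof* In cases (1) and (2), take $y$ and $e$ from Lemma 2.3. In case (3), take $e=0$ and $y$ from Lemma 2.4, with $r=r(\epsilon)$ tending to zero sufficiently slowly. The data are Lipschitz near $z$, so there is $\kappa$ of the stated order, independent of $x$, with

$$\kappa\ge\epsilon,\qquad\|y-z\|\le\kappa,\qquad f_0(y)\le f_0(z)+\kappa,\qquad v(y)\le\kappa/2.\tag{2.7}$$

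From $\varphi(x)\le\varphi(y)+\tau$ we obtain

$$f_0(x)\le f_0(z)+\kappa+\tau+q\sum_{i=1}^m\bigl[p(f_i(y))-p(f_i(x))\bigr].$$

By (2.5) and Lemma 2.1(2), each term of the sum is at most $g(e)$. If $v(x)>\kappa$, an index with $f_i(x)=v(x)$ has $f_i(y)\le v(x)/2$, and by Lemma 2.1(3) its term is at most $-\frac k4v(x)^k$. This proves (2.6) with $\rho=mg(e)$.

The orders of $\rho$ follow from Lemma 2.1(1). Indeed, $e=o(\delta)$ in case (1). In case (2), $e=O(\delta^s)$ and $\min\{\delta^{sk},\epsilon^{k-1}\delta^s\}=\epsilon^{\gamma_s}$. □

For $k\ge\frac12$ and $C^2$ constraints that are invex at an optimal solution, global minimizers thus satisfy $f_0(x)-f^*\le C(\epsilon^k+q\epsilon^{3k-1})$. The corresponding bound in [6] is $\frac k2mq\epsilon^{2k-1}$. We next obtain an estimate for stationary points.

**Theorem 2.3** *Let $f_1,\dots,f_m$ be convex and let $z\in X_0$. There are nonnegative functions $\kappa=\kappa(\epsilon)$ and $\rho=\rho(\epsilon)$ such that, for small $\epsilon$ and every $\tau$-stationary point $x$, some $y$ with $\|y-z\|\le\kappa$ satisfies*

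$$\nabla f_0(x)^T(x-y)+\tfrac k4q\bigl[(v(x)-\kappa)^+\bigr]^k\le q\rho+\tau\|x-y\|.\tag{2.8}$$

*They can be chosen as follows:*

(1) *$\kappa=O(\epsilon^k)$ and $\rho=o(\epsilon^{2k-1})$;*

(2) *$\kappa=O(\epsilon^k)$ and $\rho=O(\epsilon^{\sigma_s})$, if the constraints are $C^{1,s-1}$;*

(3) *$\kappa=o(1)$ and $\rho=0$, if the constraints are analytic.*

*In case (2) with $sk<1$, we assume either that the constraints are uniformly $C^{1,s-1}$, or that $x$ lies in a fixed bounded set, on which the constants may depend.*

*Proof* For any $y$, put $\Delta_i=\nabla f_i(x)^T(y-x)$. Stationarity and convexity give

$$\nabla f_0(x)^T(x-y)\le q\sum_{i=1}^mp'(f_i(x))\Delta_i+\tau\|x-y\|,\qquad\Delta_i\le f_i(y)-f_i(x).\tag{2.9}$$

Suppose that (2.7) holds and $v(x)>\kappa$. An index with $f_i(x)=v(x)$ then has $\Delta_i\le-v(x)/2$, so by Lemma 2.1(3) its term in the sum is at most $-\frac k4v(x)^k$. It is therefore enough to find $y$ satisfying (2.7) for which every term is at most $\rho/m$.

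First take $y$ as in Theorem 2.2. Terms with $f_i(x)\le-\delta$ vanish. By (2.5), terms with $-\delta<f_i(x)<0$ are nonpositive, and the others are at most $\epsilon^{k-1}e$. This proves (1), (3), and the case $sk\ge1$ of (2).

Now let $sk<1$ in (2), and put $\theta=1-1/s>0$. For $i\in A$, the remainder $r_i(x)=f_i(x)-u_i^T(x-z)$ is a nonnegative convex function that vanishes at $z$. Let $\xi_i=\nabla r_i(x)$, so that $\xi_i^T(z-x)\le-r_i(x)$. If $y=z+w$ with $\|w\|\le R\delta$, then

$$\Delta_i=u_i^Tw-u_i^T(x-z)+\xi_i^T(z-x)+\xi_i^Tw\le u_i^Tw-f_i(x)+R\delta\|\xi_i\|.$$

By (2.9), also $\Delta_i\le u_i^Tw-f_i(x)+\omega(R\delta)$. Hence

$$\Delta_i\le u_i^Tw-f_i(x)+e_i,\qquad e_i=\min\{R\delta\|\xi_i\|,\ \omega(R\delta)\}.\tag{2.10}$$

The numbers $e_i$ do not depend on $w$, and $e_i\le\delta$ for small $\epsilon$. We claim that

$$e_i\le C\delta\,r_i(x)^\theta.\tag{2.11}$$

This is clear if $r_i(x)\ge1$. If $r_i(x)=0$, then $\xi_i=0$. Otherwise we use the standard argument for Glaeser's inequality [16]. A step of length $t\le1$ in the direction $-\xi_i$ gives $0\le r_i(x)-t\|\xi_i\|+Lt^s$. The choice $t=r_i(x)^{1/s}$ yields $\|\xi_i\|\le(1+L)r_i(x)^\theta$, which proves (2.11).

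For $\mu\in\Lambda$ we have

$$0\le\sum_{i\in A}\mu_ir_i(x)=\sum_{i\in A}\mu_if_i(x)\le\sum_{i\in A}\mu_if_i(x)^+.\tag{2.12}$$

Fix finitely many nonzero generators of $\Lambda$. If $\mu$ is one of them and $J$ is its support, (2.12) gives $\max_{i\in J}r_i(x)\le C\max_{i\in J}f_i(x)^+$. By (2.11) there is therefore a constant $K$ such that

$$\sum_{i\in A}\mu_ie_i\le K\delta\sum_{i\in A}\mu_i\bigl(f_i(x)^+\bigr)^\theta\tag{2.13}$$

for each generator. By linearity, (2.13) holds for all $\mu\in\Lambda$. Define

$$\beta_i=\max\{f_i(x),-\delta\}-e_i+K\delta\bigl(f_i(x)^+\bigr)^\theta,\quad i\in A.$$

Then $\beta_i\ge-2\delta$, and $\mu^T\beta\ge0$ on $\Lambda$ by (2.12) and (2.13). Lemma 2.2 gives $w$ with $u_i^Tw\le\beta_i$ and $\|w\|\le2H\delta=R\delta$. The point $y=z+w$ satisfies (2.7) with $\kappa=O(\delta)$.

For $i\notin A$ we have $f_i(y)\le-\delta$, so the $i$th term in (2.9) is nonpositive. Terms with $f_i(x)\le-\delta$ vanish. For the remaining indices, (2.10) gives $\Delta_i\le K\delta(f_i(x)^+)^\theta$. Since $k-1+\theta=k-1/s<0$,

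$$p'(f_i(x))\Delta_i\le K\delta\sup_{t\ge0}(t+\epsilon)^{k-1+\theta}=K\epsilon^{2k-1/s}=K\epsilon^{\sigma_s}.\qquad\square$$

## 3 The smoothing method

We study the method of [6] with general parameter sequences and inexact subproblem solutions.

**Algorithm 3.1**

Step 1. Choose $k\in(0,1)$ and sequences $q_j>0$, $\epsilon_j\in(0,1]$, $\tau_j\ge0$ with $q_j\to\infty$, $\epsilon_j\to0$, $\tau_j\to0$. Set $j=0$.

Step 2. In version (M), find a $\tau_j$-minimizer $x^j$ of $\varphi_{q_j,k,\epsilon_j}$. In version (S), find a $\tau_j$-stationary point $x^j$ of this function.

Step 3. Increase $j$ by one and return to Step 2.

**Remark** The algorithm analyzed in [6] is version (M) with $\tau_j=0$, $q_j=q_0b^j$, and $\epsilon_j=\epsilon_0a^j$. For these sequences, $q_j\epsilon_j^\gamma\to0$ means $a^\gamma b<1$, and boundedness of $q_j\epsilon_j^\gamma$ means $a^\gamma b\le1$.

We say that version (M) *converges* on a problem if every sequence that it can generate is bounded and has only optimal solutions as limit points.

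**Theorem 3.1** *Fix the parameters in Step 1. In each row below, version (M) converges on every problem of the stated class that satisfies Assumption 2.1 if and only if the stated condition holds.*

| | Class of problems | Condition |
|---|---|---|
| (1) | All problems | $q_j\epsilon_j^{2k-1}\to0$ |
| (2) | Counting condition at some optimal solution | $q_j\epsilon_j^{k^2}\to0$ |
| (3) | Constraints invex at some optimal solution | $q_j\epsilon_j^{k^2}$ is bounded |
| (4) | As in (3), with $C^{1,s-1}$ constraints, $1<s\le2$ | $q_j\epsilon_j^{\gamma_s}\to0$ |
| (5) | Convex analytic constraints | No condition |

*The conditions in (1) and (2) remain necessary for polynomial data. Those in (3) and (4) remain necessary for convex programs, and when $s=2$ for convex programs with $C^\infty$ data.*

*Proof* Necessity is proved in Examples 4.1–4.3. For sufficiency, let $z$ be an optimal solution, chosen in rows (2)–(4) to have the stated property. We claim that there are $\kappa_j\to0$ with

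$$f_0(x^j)+\tfrac k4q_j\bigl[(v(x^j)-\kappa_j)^+\bigr]^k\le f^*+o(1).\tag{3.1}$$

In row (1) we compare directly with $z$, as in [6]:

$$f_0(x^j)+q_j\bigl(v(x^j)^k-\epsilon_j^k\bigr)\le\varphi_{q_j,k,\epsilon_j}(x^j)\le f^*+\tfrac k2mq_j\epsilon_j^{2k-1}+\tau_j.$$

Since $\epsilon_j^k\le\epsilon_j^{2k-1}$, this gives (3.1) with $\kappa_j=0$. In row (2), use (2.4) and $\nu(z)\ge N(x^j)$. In rows (3)–(5), use the three cases of Theorem 2.2; in each of them $q_j\rho(\epsilon_j)\to0$.

By (3.1), $\limsup f_0(x^j)\le f^*$, so $\{x^j\}$ is bounded by coercivity. As $f_0$ is bounded below and $q_j\to\infty$, (3.1) also gives $v(x^j)\to0$. Every limit point is thus feasible and has objective value at most $f^*$. □

Row (1) contains [6, Theorem 3.1], without its finiteness and boundedness hypotheses. For the $C^2$ data and the range $k\in[\frac12,1)$ considered there, row (4) replaces $a^{2k-1}b<1$ by $a^{3k-1}b<1$ under invexity. Rows (2)–(5) admit parameters for every $k\in(0,1)$.

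Counting is also an obstruction for individual problems. If $q_j\epsilon_j^{2k-1}\to\infty$, then dividing (2.4) by $q\eta$ shows that $N(x^j)\ge\max_{z\in X_0}\nu(z)$ for large $j$. An optimal solution near which $N$ stays below this maximum cannot be a limit point of version (M).

We turn to version (S). For convex constraints, call $\bar x$ *stationary for* (P) if $\bar x\in X_0$ and $\nabla f_0(\bar x)^T(z-\bar x)\ge0$ for all $z\in X_0$. When $f_0$ is convex, this is equivalent to optimality.

**Theorem 3.2** *Fix the parameters in Step 1. In each row below, the stated condition is necessary and sufficient for the following property: for every problem of the class that satisfies Assumption 2.1, every limit point of every sequence generated by version (S) is stationary for (P).*

| | Class of problems | Condition |
|---|---|---|
| (1) | Convex constraints | $q_j\epsilon_j^{2k-1}$ is bounded |
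| (2) | Convex $C^{1,s-1}$ constraints, $1<s\le2$ | $q_j\epsilon_j^{\sigma_s}\to0$ |
| (3) | Convex analytic constraints | No condition |

*The conditions remain necessary if $f_0$ is convex and each $x^j$ is required to be a local minimizer.*

*If the condition holds and $f_0$ is convex, then all limit points are optimal. In that case $\{x^j\}$ is also bounded, provided that in row (2) with $sk<1$ the constraints are uniformly $C^{1,s-1}$.*

*Proof* Necessity follows from Example 4.3(a) in row (2) with $sk\ge1$, where $\sigma_s=\gamma_s$. In the other cases it follows from Example 4.4.

For sufficiency, let $x^j\to\bar x$ along a subsequence, and fix $z\in X_0$. The subsequence is bounded, so Theorem 2.3 applies with $q_j\rho(\epsilon_j)\to0$. It gives $y^j\to z$ and $\kappa_j\to0$ such that

$$\nabla f_0(x^j)^T(x^j-y^j)+\tfrac k4q_j\bigl[(v(x^j)-\kappa_j)^+\bigr]^k\le o(1).\tag{3.2}$$

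The first term tends to $\nabla f_0(\bar x)^T(\bar x-z)$. Since the second term is nonnegative, this limit is nonpositive. Since $q_j\to\infty$, we also get $v(\bar x)=0$. As $z$ was arbitrary, $\bar x$ is stationary for (P).

Finally, let $f_0$ be convex. Under the stated proviso, (2.8) holds for all large $j$, and so

$$f_0(x^j)\le f_0(y^j)+\nabla f_0(x^j)^T(x^j-y^j)\le C+\tau_j\|x^j\|.$$

A coercive convex function satisfies $f_0(x)\ge c\|x\|-C$ for some $c>0$. Since $\tau_j\to0$, the sequence is bounded. □

For instance, the experiment in [6, Table 5] uses $k=\frac35$, $a=10^{-3}$, and $b=10$, so that $a^{2k-1}b=10^{0.4}$ and (1.2) fails. The problem there is a strictly convex quadratic program, and both of the theorems above apply to it.

When (1.1) is exact, the penalty parameter can be kept fixed.

**Corollary 3.1** *Suppose that Assumption 2.1 holds and that $\varphi_{q^*,k}\ge f^*$ on $R^n$ for some $q^*\ge0$. Run Algorithm 3.1 with a constant parameter $q_j=q>4mq^*/k$.*

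(1) *If the counting condition holds at an optimal solution, version (M) converges for every $k\in(0,1)$.*

(2) *If (P) is a convex program with $C^{1,1}$ constraints and $k>\frac14$, every limit point of version (S) is optimal. This statement is false for every $k\le\frac14$.*

*Proof* In (1), inequality (3.1) follows from (2.4), and it gives boundedness. In (2), $k>\frac14$ means $\sigma_2>0$. Hence (3.2) holds along any convergent subsequence, and it implies (3.1) there when $z$ is optimal and $f_0$ is convex. In both cases a limit point $\bar x$ satisfies

$$f_0(\bar x)+\tfrac k4q\,v(\bar x)^k\le f^*\le f_0(\bar x)+mq^*v(\bar x)^k.$$

Thus $v(\bar x)=0$ and $f_0(\bar x)=f^*$. For $k\le\frac14$ we have $q\epsilon_j^{\sigma_2}\ge q$, and Example 4.4 with $s=2$ is a counterexample in which $q^*=0$. □

## 4 Examples

The examples below prove the necessity assertions of Sect. 3. Each has at most two variables and two constraints. They use exact global or local minimizers, which are admissible for all tolerances $\tau_j$. We omit the index $j$ where no confusion can arise.

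**Example 4.1** Suppose that $q_j\epsilon_j^{2k-1}\not\to0$. Choose $c>0$ with $q\eta>c$ for infinitely many $j$, and take

$$\min\ \tfrac c4x^2\quad\text{s.t. } x^2(1-x)\le0.$$

The only optimal solution is $0$. We have $\varphi(2)=c$, whereas $\varphi(x)\ge q\eta$ for $x\le1$. For infinitely many $j$, all global minimizers therefore exceed $1$. This proves necessity in Theorem 3.1(1).

**Example 4.2** Take

$$\begin{aligned}&\min\ (x_1-1)^2+x_2^2\\&\quad\text{s.t. } f_1(x)=-x_2\le0,\quad f_2(x)=(1+x_1^2)x_2\le0.\end{aligned}$$

The only optimal solution is $z=(1,0)$, and $N(x)\le1=\nu(z)$ for all $x$. Suppose that global minimizers $x=x^j$ tend to $z$.

Comparison with the point $(1,\delta)$ gives

$$p(f_1(x))+p(f_2(x))\le\eta+(2\delta)^k+\delta^2/q=(1+o(1))\eta.$$

For large $j$ we have $1+x_1^2\le3$. If $|x_2|\le\delta/6$, both constraint values are at least $-\delta/2$ and one is nonnegative, so the left side is at least $5\eta/4$. Hence $|x_2|>\delta/6$ for large $j$, and one constraint value exceeds $\delta/6\ge\epsilon$.

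With $\lambda_i=qp'(f_i(x))$, the equation $\nabla\varphi(x)=0$ reads

$$x_1-1+\lambda_2x_1x_2=0,\qquad2x_2-\lambda_1+\lambda_2(1+x_1^2)=0.$$

The first equation gives $\lambda_2x_2\to0$. The second, multiplied by $x_2$, then gives $\lambda_1x_2\to0$. So $\lambda_if_i(x)\to0$ for $i=1,2$. By Lemma 2.1(3), one of these products is at least $\frac k2q(\delta/6)^k$. Convergence therefore forces $q_j\epsilon_j^{k^2}\to0$, which proves necessity in Theorem 3.1(2).

The last two examples share a construction based on perspective functions. Put $x^*=(3,0)$.

**Lemma 4.1** *Let $\psi:R\to[0,\infty)$ be convex and $C^1$, with $\psi(0)=0$. There is a nonnegative, coercive, convex $C^1$ function $F$ on $R^2$ such that*

$$F(x)=x_1\psi(x_2/x_1)\quad\text{for }\|x-x^*\|\le1.$$

*If $\psi$ is $C^{1,s-1}$, then $F$ is uniformly $C^{1,s-1}$. If $\psi$ is $C^2$ or $C^\infty$, so is $F$.*

*Proof* The perspective $G(x)=x_1\psi(x_2/x_1)$ is convex and nonnegative for $x_1>0$. Let $D$ be the closed disc of radius $2$ about $x^*$. Put $Q(x)=B(\|x-x^*\|^2-2)$ with $B=1+\max_DG$.

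Choose a convex $C^\infty$ function $\zeta$ with $\zeta(t)=|t|$ for $|t|\ge1$. The function $M(t,t')=\frac12(t+t'+\zeta(t-t'))$ is convex and nondecreasing in each argument. It is at least $\max\{t,t'\}$, with equality if $|t-t'|\ge1$.

Set $F=M(G,Q)$ on $D$ and $F=Q$ outside $D$. Near the boundary of $D$ we have $Q>G+1$, so the two formulas agree there. Thus $F$ is locally convex, hence convex, and it has the stated smoothness. It is nonnegative and coercive. For $\|x-x^*\|\le1$ we have $Q\le-1\le G-1$, so $F=G$. □

For $\alpha>0$ we use the convex program

$$\begin{aligned}&\min\ \tfrac\alpha2\|x-x^*\|^2\\&\quad\text{s.t. } -x_2\le0,\quad F(x)\le0,\end{aligned}\tag{4.1}$$

whose only optimal solution is $x^*$. Put $T(t)=t\psi'(t)-\psi(t)$, which is nonnegative by convexity. For $\|x-x^*\|<1$ and $t=x_2/x_1$,

$$\partial_1\varphi(x)=\alpha(x_1-3)-qp'(F(x))\,T(t).\tag{4.2}$$

**Example 4.3** Take $\alpha=1$ in (4.1), and let $x=x^j$ be global minimizers. Since $\psi'(0)=0$, we have $F(3,\delta)\le\delta$ for large $j$. Comparison with $(3,\delta)$, together with $F\ge0$, gives

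$$p(-x_2)+g(F(x))\le\delta^k+\delta^2/q.$$

Hence $F(x^j)\to0$, and $\{x^j\}$ is bounded. The right side is $o(\eta)$ and $p(-\delta/2)=\eta/4$, so $x_2>\delta/2$ for large $j$.

Suppose that $x^j\to x^*$. Then $x_2<\delta$ for large $j$, because otherwise $\partial_2\varphi(x)\ge x_2>0$. By (4.2),

$$2\le x_1\le4,\qquad\delta/2<x_2<\delta,\qquad qp'(F(x))\,T(t)=x_1-3\to0.\tag{4.3}$$

(a) Let $\psi(t)=|t|^s$ with $1<s\le2$. This function is $C^{1,s-1}$, and it is $C^\infty$ if $s=2$. Here $T(t)=(s-1)F(x)/x_1$ and $F(x)=x_2^s/x_1^{s-1}\ge\delta^s/16$. By Lemma 2.1(3), for some $c>0$,

$$qp'(F(x))\,T(t)\ge cq\min\{\delta^{sk},\epsilon^{k-1}\delta^s\}=cq\epsilon^{\gamma_s}.$$

If $q_j\epsilon_j^{\gamma_s}\not\to0$, this contradicts (4.3), so $\{x^j\}$ has a nonoptimal limit point. This proves necessity in Theorem 3.1(4), and in Theorem 3.2(2) for $sk\ge1$.

(b) Suppose that $q_j\epsilon_j^{k^2}=q_j\delta_j^k$ is unbounded. Choose $j_1<j_2<\cdots$ with $q_{j_l}\delta_{j_l}^k\ge2^l$, and let

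$$\psi(t)=\sum_{l\ge1}2^{-l}\Bigl(\sqrt{t^2+\delta_{j_l}^2}-\delta_{j_l}\Bigr).$$

The differentiated series converges uniformly, so $\psi$ is convex and $C^1$, and $0\le\psi(t)\le|t|$. Each summand makes a nonnegative contribution to $T$. For large $j=j_l$, (4.3) gives $t\ge\delta/8$, and hence

$$T(t)\ge2^{-l}\Bigl(\delta-\frac{\delta^2}{\sqrt{t^2+\delta^2}}\Bigr)\ge c\,2^{-l}\delta,\qquad c=1-\frac8{\sqrt{65}}.$$

Also $F(x)\le x_2\le\delta$, so $p'(F(x))\ge k(2\delta)^{k-1}$. Therefore $qp'(F(x))T(t)\ge ck/2$, which contradicts (4.3). This proves necessity in Theorem 3.1(3).

**Example 4.4** Let $s\in[1,2]$ and $sk<1$, so that $\sigma_s=2k-1/s$. Suppose that $q_j\epsilon_j^{\sigma_s}\ge c>0$ along a subsequence. If $s=1$, suppose also that $q_j\epsilon_j^{2k-1}\to\infty$ along it. We construct local minimizers that stay away from $x^*$. The construction does not use $q_j\to\infty$.

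Along the subsequence, put

$$t_j=\tfrac27\delta_j,\qquad\ell_j=\epsilon_j^{1/s},\qquad h_j=\frac c{q_j\epsilon_j^{2k-1}}.$$

Then

$$h_j\to0,\qquad h_j\le\ell_j^{s-1},\qquad h_j\ell_j\le\epsilon_j\le\ell_j=o(\delta_j).$$

After thinning and renumbering, we may assume that $\epsilon_j\le\frac12$, that $h_{j+1}\le\epsilon_jh_j$, and that $t_{j+1}+\ell_{j+1}<t_j$.

Let $\chi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define $\psi$ by

$$\psi(0)=0,\qquad\psi'(t)=\sum_lh_l\,\chi\Bigl(\frac{t-t_l}{\ell_l}\Bigr).$$

Then $\psi$ is nonnegative, convex, and $C^1$.

If $s>1$, it is also $C^{1,s-1}$. To check this, take $t<t'$. The disjoint intervals $[t_l,t_l+\ell_l]$ contained in $[t,t']$ contribute to $\psi'(t')-\psi'(t)$ at most twice the largest of their $h_l$, and so at most $2(t'-t)^{s-1}$. At most two other intervals contribute. Each of them adds at most

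$$h_l\min\{1,\ \|\chi'\|_\infty(t'-t)/\ell_l\}\le\|\chi'\|_\infty(t'-t)^{s-1}.$$

Fix a large $j$. On $[0,t_j+\ell_j]$ the summands of $\psi'$ with $l<j$ vanish, and those with $l>j$ add up to at most $2\epsilon_jh_j$. Writing $h=h_j$ and $\ell=\ell_j$, we obtain

$$\psi\le2h\ell\le2\epsilon\ \text{ on }[t_j,t_j+\ell],\qquad T(t_j)\le\epsilon h\delta,\qquad T(t_j+\ell)\ge ht_j-2h\ell\ge\tfrac14h\delta.\tag{4.4}$$

Take $\alpha=kc/32$ in (4.1), and minimize $\Phi(t,x_2)=\varphi(x_2/t,x_2)$ over the rectangle

$$t_j\le t\le t_j+\ell,\qquad0.9\,\delta\le x_2\le\delta.$$

On this rectangle $x_1=x_2/t\in[3.1,3.5]$ and $\|x-x^*\|<1$. By (4.4), $0\le F(x)\le7\epsilon$, so

$$\tfrac k8\epsilon^{k-1}\le p'(F(x))\le\epsilon^{k-1}.$$

Since $q\epsilon^{k-1}h\delta=c$, (4.2) and (4.4) give

$$\partial_1\varphi\ge\frac\alpha{10}-c\epsilon>0\ \text{ at }t=t_j,\qquad\partial_1\varphi\le\frac\alpha2-\frac{kc}{32}<0\ \text{ at }t=t_j+\ell.$$

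As $\partial_t\Phi=-(x_2/t^2)\partial_1\varphi$, the minimum is attained on neither of these sides. For the other two sides, compute

$$\partial_{x_2}\Phi=\alpha\Bigl(\frac{x_1-3}t+x_2\Bigr)-qp'(-x_2)+qp'(F(x))\frac{\psi(t)}t.$$

At $x_2=\delta$ the middle term vanishes, so the derivative is positive. At $x_2=0.9\,\delta$ the middle term equals $-\frac k{10}q\epsilon^{k-1}$. The first term is $O(1/\delta)=O(h\,q\epsilon^{k-1})$, and the last is at most $7(\epsilon/\delta)q\epsilon^{k-1}$. So the derivative is negative there for large $j$.

The minimum is therefore attained in the interior of the rectangle. It gives a local minimizer $x^j$ of $\varphi$ with $x_1^j\in[3.1,3.5]$ and $x^j_2\to0$. For the remaining indices of the original sequence, take any global minimizer. The resulting sequence has a nonoptimal limit point. This proves necessity in Theorem 3.2(1), and in Theorem 3.2(2) for $sk<1$.

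## 5 Concluding remarks

For feasible problems with $C^1$ data and a coercive objective, Theorems 3.1 and 3.2 give the exact parameter ranges in which the smoothed penalty method of [6] is reliable on each of the listed classes. For convex constraints, the range depends on the smoothness of the constraints, and it becomes unrestricted when they are analytic. Necessity refers to a whole class, and an individual problem may tolerate faster growth of $q_j$.

One case is not fully settled. For version (S) with $k<\frac12$, Example 4.4 with $s=2$ is in general only $C^{1,1}$. It is $C^2$ if $q_j\epsilon_j^{2k-1/2}\to\infty$ along the subsequence, since then $h_j/\ell_j\to0$. The exponent $2k-\frac12$ is therefore also sharp for $C^2$ constraints. We have not decided the borderline case for $C^2$ constraints, nor the exact exponent for $C^r$ constraints with $r>2$.

## References

1. Zangwill, W.I.: Non-linear programming via penalty functions. Manag. Sci. **13**(5), 344–358 (1967)
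2. Wu, Z.Y., Bai, F.S., Yang, X.Q., Zhang, L.S.: An exact lower order penalty function and its smoothing in nonlinear programming. Optimization **53**, 51–68 (2004)
3. Meng, Z.Q., Dang, C.Y., Yang, X.Q.: On the smoothing of the square-root exact penalty function for inequality constrained optimization. Comput. Optim. Appl. **35**, 375–398 (2006)
4. Zhao, W.L., Li, R.R.: A second-order differentiable smoothing approximation lower order exact penalty function. Appl. Math. Inf. Sci. **6**(2), Article 14 (2012)
5. Lian, S.J., Duan, Y.Q.: Smoothing of the lower-order exact penalty function for inequality constrained optimization. J. Inequal. Appl. **2016**, Article ID 185 (2016)
6. Lian, S.J., Niu, N.N.: Smoothing approximation to the lower order exact penalty function for inequality constrained optimization. J. Inequal. Appl. **2018**, Article ID 131 (2018)
7. Dolgopolik, M.V.: A unifying theory of exactness of linear penalty functions II: parametric penalty functions. arXiv:1807.05570
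8. Auslender, A., Cominetti, R., Haddou, M.: Asymptotic analysis for penalty and barrier methods in convex and linear programming. Math. Oper. Res. **22**(1), 43–62 (1997)
9. Liu, B.Z., Wang, C.Y., Zhao, W.L.: On the convergence of a smooth penalty algorithm without computing global solutions. J. Appl. Math. **2012**, Article ID 620949 (2012)
10. Nedić, A., Tatarenko, T.: Huber loss-based penalty approach to problems with linear constraints. arXiv:2311.00874
11. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
12. Hanson, M.A.: On sufficiency of the Kuhn–Tucker conditions. J. Math. Anal. Appl. **80**, 545–550 (1981)
13. Rockafellar, R.T.: Ordinary convex programs without a duality gap. J. Optim. Theory Appl. **7**, 143–148 (1971)
14. Bank, B., Guddat, J., Klatte, D., Kummer, B., Tammer, K.: Non-Linear Parametric Optimization. Akademie-Verlag, Berlin (1982)
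15. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
16. Glaeser, G.: Racine carrée d'une fonction différentiable. Ann. Inst. Fourier **13**(2), 203–210 (1963)
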